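\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\dh{\hat{d}}
\def\cA{{\mathcal A}}
\def\cG{{\mathcal G}}
\def\cT{{\mathcal T}}

\begin{document}

\title{The Price of Never Overestimating\\ in Distributed Collection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monotonic filtering suppresses the transient overestimates of distributed collection, but in simulations with moving devices it underestimates systematically. This paper proves that, under worst-case topology changes, every remedy with short messages has this defect. Call a counting algorithm safe if it never overestimates on an undirected network that is connected in every round. For every $\varepsilon>0$ there are constants $D$ and $\delta>0$ such that, for large $N$, every safe algorithm with $N^\delta$-bit messages reports at most $N^\varepsilon$ for $N^\delta$ rounds on some $N$-device network in which flooding takes only $D$ rounds. The bound allows unique identifiers and unbounded memory, and holds with high probability for randomized algorithms that are safe with probability one. Tolerating overestimates by a factor $\alpha$ gains at most a factor $\alpha$. We also determine the exponent up to a constant factor. Suppose the topology changes at most once every $W$ rounds, the diameter and flooding time are at most $D$, and $D/W\geq 1$ is fixed. Then the best count that a safe randomized algorithm can guarantee in $N^{o(1)}$ rounds (at least $2D$), with messages of $N^{o(1)}$ bits, is $N^{\Theta(W/D)}$.
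\end{abstract}

\section{Introduction}

This paper asks how much a collection algorithm must lose if it is not allowed to overestimate. In distributed collection, the C block of aggregate computing \cite{viroli}, values are summed on their way to a source device. While the routes are changing, a value may be counted several times or not at all. The first error is often the dangerous one, because a source that counts resources twice may promise resources that do not exist.

Zainab, Audrito, Dasgupta and Beal showed that one change of source can inflate the count of an $N$-device line to order $N^2$, and introduced \emph{monotonic filtering} to prevent this \cite{zainab20}. They then proved that after a source switch in a general static graph the filtered count is at most $2N$ \cite{zainab21}. Their simulations also exposed a cost. When the devices keep moving, the filter underestimates systematically, and more so in larger networks. They left the comparison with other strategies under persistent perturbations to future work; one strategy designed for such conditions is that of \cite{list}. The underlying question is whether some better algorithm can exclude overestimates and still count well while the network changes.

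For worst-case changes and short messages, we show that none can. Call an algorithm \emph{safe} if it never reports more devices than there are. Consider undirected networks that are always connected and change at most once every $W$ rounds. Our main result, Theorem \ref{tmain}, concerns any safe algorithm with $B$-bit messages, any integer $h\geq1$ and any large $N$. It gives an $N$-device network, in which flooding takes at most $16hW$ rounds, on which the count stays at or below
\begin{equation}\label{eintro}
N^{20/h}\,\bigl(LB\lceil\log_2N\rceil\bigr)^{5h}
\end{equation}
for $L\geq W$ rounds. Thus the source can hear from every device in constant time and yet be unable, for polynomially many rounds, to vouch for more than $N^\varepsilon$ of them. Nothing is assumed about the form of the algorithm. It may use identifiers, multiple paths, acknowledgments, coding and unbounded memory. It may also use randomness, provided it is safe with probability one; the bound then holds with probability $1-1/N$.

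For fixed $h$ and $LB=N^{o(1)}$, the exponent in (\ref{eintro}) is optimal up to a constant factor. Theorem \ref{tupper} attains it by counting one large cluster between two changes of topology. Both short messages and strict safety are needed for the lower bound. With long messages one can flood all identifiers. With a small probability of overestimating, random sketches give a close approximation in one flooding time \cite{cohen,mosk}.

Our setting is a version of the dynamic network model of Kuhn, Lynch and Oshman \cite{klo}. The closest earlier lower bounds are those of Yu, Zhao and Jahja \cite{yzj}; see also \cite{jyz}. They show that confirmed flooding, consensus and leader election become polynomially slower when the flooding time is not known. Chen et al.\ \cite{chen} bound the cost of accurate summation under crashes. Those arguments apply to algorithms with bounded error, for which a bound like (\ref{eintro}) is false. Counting is also known to be hard in \emph{directed} networks of small diameter \cite{ko}, as is the deterministic approximation of the number of distinct elements in a stream \cite{ck}. In those settings the owner of a value does not learn how often it has been passed on. In an undirected network it does, and this is the main obstacle to our proof. Indeed, with a sufficiently stable backbone of small diameter, exact counting takes sublinear time \cite{jy}. To our knowledge, no earlier result for always connected undirected networks with identifiers excludes even a safe constant-factor approximation in time proportional to the flooding time.

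Section \ref{sprel} sets up the model. Section \ref{snet} constructs the hard networks, and Section \ref{sreplace} shows that the data arriving at a device can be replaced without changing its messages. Section \ref{smain} proves the main result and a consequence for consensus. Section \ref{supper} gives the matching algorithm, and Section \ref{sconc} lists what remains open.

\section{Preliminaries}\label{sprel}

A \emph{network} is a sequence of undirected graphs $G(1),G(2),\ldots$ on a fixed set $V\subseteq[N]=\{0,\ldots,N-1\}$ of devices. Device $0\in V$ is the source. As in the analysis of \cite{zainab21}, every device has value $1$, so the quantity to be collected is $|V|$.

In round $t$, each device learns the identifiers of its neighbors in $G(t)$, sends each of them a string of $B$ bits, and receives their strings. Different neighbors may be sent different strings. The \emph{view} of a device consists of its identifier and all neighbor lists and messages it has received. A deterministic algorithm is any rule that determines messages from views, and determines an output $a(t)$ from the view of the source after round $t$. The rule may depend on $N$ and on all the parameters below, but not on $V$. A randomized algorithm is a probability distribution on deterministic ones, which covers both private and shared coins. The network does not depend on the coins.

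\subsection{Perturbations and Safety}

\begin{definition}
Divide time into \emph{phases} of $W$ consecutive rounds. The class $\cG(W,D)$ consists of the networks that are constant in each phase and in which every $G(t)$ is connected with diameter at most $D$. A network in this class is \emph{fast} if its flooding time is at most $D$. This means that a message held by any device at any time, and relayed by all who hear it, reaches every device within $D$ further rounds.
\end{definition}

A network in $\cG(W,D)$ need not be fast, since a path may break before a message has crossed it.

\begin{definition}
An algorithm is \emph{$\alpha$-safe} on a class of networks if, on each of them and with probability one, $a(t)\leq\alpha|V|$ for all $t$. It is \emph{safe} if this holds with $\alpha=1$.
\end{definition}

\subsection{A Safe Form of Monotonic Filtering}

Safety alone is inexpensive. Recall the algorithm of \cite{zainab20,zainab21}. A source has distance estimate $\dh_i(t)=0$ and parent $c_i(t)=i$. Any other device takes as $c_i(t)$ a current neighbor $j$ that minimizes $\dh_j(t-1)$, and sets $\dh_i(t)=\dh_j(t-1)+1$. The filtered set of children $C_i(t)$ contains the current neighbors $j$ with $c_j(t-1)=i$ and $\dh_j(t-1)=\dh_i(t)+1$.

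We add one counter $w_i$, which makes a device withhold its own value for a while after its distance estimate falls. Starting from any nonnegative integers $\dh_i(0)$, with $w_i(0)=\dh_i(0)$ and $a_i(0)=1$, let
\begin{align*}
w_i(t)&=\max\{\dh_i(t),\,w_i(t-1)-1\},\\
a_i(t)&=\sum_{j\in C_i(t)}a_j(t-1)+\mathbf 1\bigl[\dh_i(t)\geq w_i(t-1)\bigr].
\end{align*}

\begin{proposition}\label{psafe}
For any sequence of connected graphs and nonempty source sets, $a_i(t)\leq|V|$ for all $i$ and $t$.
\end{proposition}
\begin{proof}
By induction, $t+w_i(t)=\max_{t'\leq t}\{t'+\dh_i(t')\}$. So $i$ adds its own unit only when $t+\dh_i(t)$ exceeds all its earlier values. The accumulate $a_j(t-1)$ is read by at most one device $i$, and then $(t-1)+\dh_j(t-1)=t+\dh_i(t)$. Hence units are never copied, and all units in $a_i(t)$ were added with the same value of time plus distance estimate. Each device adds at most one such unit.
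\end{proof}

If the changes stop, the distance estimates converge and $w_i$ falls to $\dh_i$. The recursion then becomes ordinary monotonic filtering and reaches the correct total. Our subject is what a safe algorithm can report before the changes stop.

\subsection{Parameters}

Throughout, $N\geq2^{200}$, $h\geq1$, $B\geq1$ and $L\geq W\geq1$ are integers. We have not optimized constants. Put
\begin{equation}\label{en}
\lambda=\lceil\log_2N\rceil,\quad \Lambda=LB\lambda,\quad n=N^{20/h}\Lambda^{5h}.
\end{equation}
The lower bound is trivial if $n\geq N$, so the construction and lemmas below use the following assumption.

\begin{assumption}\label{amain}
We have $n<N$, and
\begin{align*}
m&=\bigl\lfloor(N/\Lambda^{2h})^{1/(h+11)}\bigr\rfloor, & P&=\lceil L/W\rceil,\\
\ell&=2PWB, & s&=\ell+\lambda+4,\\
k&=6hm^8\Lambda^{2h}, & Q&=2m^2,\quad M=4Qk.
\end{align*}
\end{assumption}

From $n<N$ we get $h>20$ and $N>\Lambda^{5h^2/(h-20)}\geq\Lambda^{5h+100}$. Hence $h\leq\lambda$ and $m\geq\Lambda^3$. Also $P\leq L$ and $PW\leq2L$, so $s\leq2\Lambda$. As $\lambda\geq200$, it follows that
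\begin{equation}\label{eineq}
m\geq200hP,\qquad m\geq200\lambda^2,\qquad 2Ps\leq\Lambda^2.
\end{equation}

\section{A Family of Fast Networks}\label{snet}

We define a random network $X$ on $[N]$ whose distribution does not depend on the algorithm. It changes during the first $P$ phases and keeps the graph of phase $P$ thereafter.

The devices are grouped into \emph{stations}, and the stations into \emph{levels} $V_0,\ldots,V_h$ with $|V_j|=m^j$. The station of level $0$ is the \emph{root}. Each level $j\geq1$ is divided into $m$ \emph{columns} of $m^{j-1}$ stations. Every station has a device called its \emph{hub}, and the hub of the root is the source. A device belongs to one station for all time, wherever it is attached.

\emph{Towards the source.} A station of level less than $h$ has $P$ \emph{inlets}, one for each phase. These are devices that are always adjacent to its hub. A station of level at least $1$ has $P$ batches of $M$ \emph{couriers}, one batch for each phase. A courier is adjacent only to its own hub unless and until it leaves.

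At the start of phase $p$, every such station picks one courier of batch $p$ uniformly at random. Each column of each level $V_j$ is matched to $V_{j-1}$ by a uniformly random bijection. The picked courier leaves its hub and is attached, permanently and only, to the phase-$p$ inlet of the matched station. All these choices are independent. Thus each inlet $e$ receives $m$ couriers at once, one from each column. We call this vector of couriers its \emph{intake} $x_e$.

\emph{Away from the source.} Fix a complete $m$-ary tree $\cT$ of depth $h$ whose vertices are the stations. Its root is the root station, and all its other internal vertices are stations of level $h$. This is possible since $m+\cdots+m^{h-1}\leq m^h$. The words parent, child and ancestor will refer to $\cT$.

For each child $v$ and each phase $p$, a station $u$ owns a \emph{train}, which is a permanent path of devices $q_1,\ldots,q_{W+1}$. The near end $q_1$ is adjacent to the hub of $u$ until the end of phase $p$. The far end $q_{W+1}$ is adjacent to the hub of $v$ from the start of phase $p$ onward.

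A train carries information in one direction only. In the $i$th round of phase $p$, only the messages of $q_{W+2-i},\ldots,q_{W+1}$ can depend on what is attached to the far end. Since $i\leq W$, no message of $q_1$ in that phase does.

\emph{Padding.} So far a station has at most
\[
1+P+PM+mP(W+1)\leq2PM\leq\tfrac12m^{11}\Lambda^{2h}
\]
devices, by (\ref{eineq}). There are at most $2m^h$ stations, so at most $N$ devices have been used. Spread the rest evenly over the stations, as permanent leaves of the hubs. Since
\[
N<(m+1)^{h+11}\Lambda^{2h}\leq2m^{h+11}\Lambda^{2h},
\]
the number of devices in a station is now at most
\begin{equation}\label{estation}
3m^{11}\Lambda^{2h}.
\end{equation}
Identifiers are assigned in any fixed way that gives the source $0$.

\begin{lemma}\label{lfast}
Every outcome $X$ is a fast network in $\cG(W,16hW)$, and each of its graphs is a tree.
\end{lemma}
\begin{proof}
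In each phase, the trains of that phase join the hubs as in $\cT$. Everything else hangs from one hub, at distance at most $W+1$. So the graph is a tree of depth at most $h(W+2)+W+1\leq4hW$.

Consider a flood that starts at least $8hW$ rounds before the end of phase $P$. An informed hub informs the hubs of its children within $3W$ rounds. It waits fewer than $W$ rounds for a phase to start, and the message then takes $W+2$ rounds along the train. Only the first of these uses the edge at the near end.

An informed hub of level $j\geq1$ also informs a hub of level $j-1$ within $3W$ rounds. It takes one round to inform its couriers, fewer than $W$ until one leaves, and two to pass through the inlet.

Every other device has a fixed path of length at most $W+1$ to some hub up to a certain time, and another such path from then on. So within $4W$ rounds it informs a hub if it is informed, and it becomes informed if all hubs are. Passing through the source, the flood ends within $6hW+8W\leq8hW$ rounds. A flood that starts later finishes on the final static tree, whose diameter is at most $8hW$, and so takes at most $16hW$ rounds.
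\end{proof}

Our aim is to reproduce the view of the source with few stations. A small pool of stations will send out many couriers each, and so serve many inlets in one phase. The hubs of these stations see the extra departures. From then on they behave differently, and cannot be used again. The pool must therefore avoid every station needed in a later phase. This set of stations is determined by the algorithm, and is correlated with the intakes we wish to replace. The next section deals with this correlation.

\section{Replacement of Intakes}\label{sreplace}

Fix a deterministic algorithm, a level $j\geq1$ and a phase $p\leq P$. Condition on all random choices of the earlier phases. This fixes the view of every courier at the end of phase $p-1$. Let $U_1,\ldots,U_m$ be the columns of $V_j$, and let $\Omega_c$ be the set of batch-$p$ couriers of the stations in $U_c$. In this section an inlet is one of the $K=m^{j-1}$ phase-$p$ inlets of level $j-1$. Each intake is uniform on $\Omega=\Omega_1\times\cdots\times\Omega_m$.

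A \emph{transcript} is a string $\tau\in\{0,1\}^\ell$ that lists the messages in both directions between an inlet and its hub in rounds $1,\ldots,PW$. Given an inlet $e$ and $z\in\Omega$, consider the following experiment. The hub of $e$ sends its side of $\tau$. The couriers in $z$, with their fixed views, are attached to $e$ from phase $p$ onward. Neither $e$ nor the attached couriers have other neighbors, so the messages of $e$ are determined. Let $\cA(e,\tau)$ be the set of $z$ for which $e$ sends its side of $\tau$. If $\tau_e$ is the transcript that occurs in $X$, then
\begin{equation}\label{etrue}
x_e\in\cA(e,\tau_e).
\end{equation}

\begin{definition}\label{dpool}
Let $F\subseteq V_j$. An \emph{$F$-pool} $Z$ consists of a list of $2m$ stations from $U_c\setminus F$, repetitions allowed, for each column with $U_c\not\subseteq F$. It has at most $Q$ entries, and we also write $Z$ for the set of its stations. A \emph{draw} $y$ from $Z$ selects a batch-$p$ courier of each entry.

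The draw $y$ \emph{replaces} $x\in\Omega$ at the inlet $e$ if, for every $\tau$ with $x\in\cA(e,\tau)$, there is $z\in\cA(e,\tau)$ such that
\begin{enumerate}
\item[(a)] every $z_c$ is either $x_c$ or a courier in $y$, and
\item[(b)] at most $s$ of the $z_c$ belong to stations outside $F\cup Z$.
\end{enumerate}
\end{definition}

The set $F$ will consist of stations that have to be kept anyway. The first lemma is a simple form of the fragment argument of Alweiss, Lovett, Wu and Zhang \cite{alwz} and of Park and Pham \cite{pp}.

\begin{lemma}\label{lfragment}
Fix $e$ and $F$. Let $x\in\Omega$ be uniform. Independently, let $Z$ be a uniform $F$-pool and $y$ a uniform draw from it. Then $y$ fails to replace $x$ with probability at most $2^{\ell-s}$.
\end{lemma}
\begin{proof}
Fix $\tau$. Condition on the set $I$ of columns in which $x_c$ belongs to a station of $F$, and on $x_c$ for $c\in I$. For $c\notin I$, the courier $x_c$ and the $2m$ couriers of $y$ in column $c$ are independent and uniform among the batch-$p$ couriers of $U_c\setminus F$. We may generate them by sampling a list of $2m+1$ couriers and then choosing an independent uniform position $\iota_c$ to be $x_c$.

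Condition on these lists. Look for a member of $\cA(e,\tau)$ that agrees with $x$ on $I$ and takes its other entries from the lists. If there is none, then $x\notin\cA(e,\tau)$. Otherwise fix one, $z$, and a position of $z_c$ in each list, without looking at the $\iota_c$. It satisfies (a).

A courier $z_c$ can belong to a station outside $F\cup Z$ only if its position is $\iota_c$. These events are independent, each of probability $1/(2m+1)$. So (b) fails with probability at most $\binom ms(2m)^{-s}\leq2^{-s}$. A union bound over the $2^\ell$ transcripts completes the proof.
\end{proof}

Call $e$ \emph{exceptional} for $(F,Z)$ if fewer than half of the draws from $Z$ replace its intake $x_e$. Call the $F$-pool $Z$ \emph{good} if the expected number of exceptional inlets, over the choices of phase $p$, is at most $1/4$. By Lemma \ref{lfragment} and Markov's inequality, the average of this expectation over all $F$-pools is at most $2K2^{\ell-s}\leq1/8$. Hence
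\begin{equation}\label{ehalf}
\text{for every $F$, at least half of the $F$-pools are good.}
\end{equation}

We cannot simply take $F$ to be the set of stations needed later. That set depends on the intakes, and it has too many possible values for a union bound. The next lemma reduces the possibilities to a short list. The idea of encoding a set by a short record of a greedy procedure comes from the container method \cite{bms,st}.

\begin{lemma}\label{llist}
There is a list of at most $2^{m^6/2}$ pairs $(F,Z)$, determined by the choices before phase $p$, in each of which $Z$ is a good $F$-pool. For every $R\subseteq V_j$, some listed pair satisfies
\begin{equation}\label{eavoid}
F\subseteq R\quad\text{and}\quad Z\cap R=\varnothing.
\end{equation}
\end{lemma}
\begin{proof}
Given $R$, start with $F=\varnothing$ and try to build an $F$-pool one entry at a time, in a fixed order. We maintain the invariant that after $i$ entries, a fraction at least $\frac12-\frac i{4Q}$ of the completions are good. By (\ref{ehalf}) it holds for $i=0$.

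Suppose the next entry lies in column $c$. Call a station of $U_c\setminus F$ \emph{admissible} if choosing it preserves the invariant. If a fraction $\gamma$ of these stations is admissible, then averaging gives
\[
\tfrac12-\tfrac i{4Q}\leq\gamma+\tfrac12-\tfrac{i+1}{4Q},
\]
so $\gamma\geq1/(4Q)$. If some admissible station lies outside $R$, choose it. Otherwise add all admissible stations to $F$, discard the partial pool, and restart. In both cases $F\subseteq R$ is preserved.

A restart multiplies $|U_c\setminus F|$ by at most $1-1/(4Q)$. So each column causes at most $4Q\ln N+1$ restarts, and there are at most $4mQ\lambda$ attempts in all. The last attempt completes a pool that avoids $R$. This pool is good, since the fraction in the invariant is still positive.

Record each move as either the chosen station or the word ``restart''. The admissible stations depend only on $F$ and the partial pool. Thus the record determines when the procedure ends and which pair it returns, without reference to $R$. An attempt has at most $Q$ moves, so a record has at most $4mQ^2\lambda=16m^5\lambda$ symbols, from an alphabet of size at most $N$. By (\ref{eineq}), the number of pairs that can be returned is at most $2^{16m^5\lambda^2}\leq2^{m^6/2}$.
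\end{proof}

We now drop the conditioning. Call $X$ \emph{typical} if, for every $j$, every $p$ and every pair on the corresponding list, fewer than $2m^7$ inlets are exceptional.

\begin{lemma}\label{ltypical}
$X$ is typical with probability at least $1-1/N$.
\end{lemma}
\begin{proof}
Fix $j$, $p$, the earlier choices and a listed pair. We may assume $K\geq2m^7$. Put $r=m^6$. In each column, the stations matched to $r$ given inlets are sampled without replacement. So any value of the $r$ intakes is more likely than under independent sampling by a factor of at most
\[
(1-r/K)^{-rm}\leq\bigl(1-\tfrac1{2m}\bigr)^{-rm}\leq2^r.
\]
Whether $e$ is exceptional depends only on $x_e$. If $\pi_e$ is its probability, then $\sum_e\pi_e\leq1/4$ because the pool is good. Hence the probability of $r$ or more exceptional inlets is at most
\[
2^r\sum_{|E|=r}\ \prod_{e\in E}\pi_e\leq2^r\Bigl(\sum_e\pi_e\Bigr)^r\leq2^{-m^6}.
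\]
Summing over the listed pairs, levels and phases gives at most $hP2^{-m^6/2}\leq1/N$.
\end{proof}

\section{Counts Under Safe Collection}\label{smain}

Fix a typical $X$. Working backward in time, we choose sets of stations $R_{P+1}\subseteq R_P\subseteq\cdots\subseteq R_1$. The hubs of $R_{p+1}$ will behave as in $X$ until the end of phase $p$. A courier is \emph{extra} if it never leaves its hub in $X$.

\begin{lemma}\label{lkeep}
There are such sets, each containing the root and closed under taking ancestors, with $|R_1|\leq k$ and the following property. For each $p\leq P$, every phase-$p$ inlet $e$ of a station in $R_{p+1}$ can be assigned a vector $z_e\in\cA(e,\tau_e)$ so that
\begin{enumerate}
\item[(i)] the couriers in $z_e$ belong to stations in $R_p$;
\item[(ii)] the extra couriers in $z_e$ belong to stations outside $R_{p+1}$;
\item[(iii)] no courier is assigned to two inlets.
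\end{enumerate}
\end{lemma}
\begin{proof}
Let $R_{P+1}$ contain only the root. Given $R_{p+1}$, treat each level $j\geq1$ as follows. Take a listed pair $(F,Z)$ that satisfies (\ref{eavoid}) for $R=R_{p+1}\cap V_j$. Go through the phase-$p$ inlets $e$ of the stations in $R_{p+1}\cap V_{j-1}$.

If $e$ is exceptional, put $z_e=x_e$. Otherwise choose a draw from $Z$ that replaces $x_e$ and contains only extra couriers not yet assigned. We show below that one exists. By (\ref{etrue}), Definition \ref{dpool} then supplies $z_e\in\cA(e,\tau_e)$. Finally, let $R_p$ consist of $R_{p+1}$, the owners of all couriers assigned in this phase, and their ancestors.

Property (i) is immediate, and (ii) holds because $Z$ avoids $R_{p+1}$. Property (iii) holds because the intakes in $X$ are disjoint and no extra courier is assigned twice.

We next bound the number of stations, at any stage of the construction. Let $k_0=1$, and for $j\geq1$ let $k_j$ count the stations of level $j$ that were added as owners. Stations added only as ancestors have level $h$ and so have no inlets. In one phase, the exceptional inlets add at most $2m^8$ owners to level $j$, and the pool adds at most $Q$. Each other inlet adds at most $s$ more, by (b) and $F\subseteq R_{p+1}$. Therefore
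\[
k_j\leq P(3m^8+sk_{j-1}).
\]
By induction $k_j\leq3m^8(2Ps)^j$, so $\sum_jk_j\leq6m^8\Lambda^{2h}$ by (\ref{eineq}). Each owner has at most $h-1$ proper ancestors besides the root. Thus there are never more than $k$ stations.

It remains to find the draw. When $e$ is treated, fewer than $k$ inlets of its level and phase have been treated, and each took at most one courier from any station. Counting the one that leaves in $X$, at most $k$ couriers of any batch are unavailable. A uniform draw therefore contains an unavailable courier with probability at most $Qk/M=1/4$. At least half of the draws replace $x_e$, so a suitable one exists.
\end{proof}

By (\ref{estation}) and (\ref{eineq}), the stations of $R_1$ together with one more device comprise at most
\begin{equation}\label{esize}
18hm^{19}\Lambda^{4h}+1\leq m^{20}\Lambda^{4h}\leq n
\end{equation}
devices. As $n<N$, some station $v^*$ lies outside $R_1$ and has its parent in $R_1$. Let $g$ be the hub of $v^*$.

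Define a network $Y$ on $g$ and the devices of the stations in $R_1$. It follows the schedule of $X$, with two changes.
\begin{itemize}
\item At the start of phase $p$, the couriers of each $z_e$ assigned for that phase leave their hubs and are attached to $e$. Any other courier that leaves at this time in $X$ is attached to $g$.
\item A train towards a station outside $R_1\cup\{v^*\}$ has a free far end during its own phase. When it leaves its hub, its far end is attached to $g$.
\end{itemize}
In each phase the current trains join the hubs of $R_1\cup\{v^*\}$ along a subtree of $\cT$. Everything else hangs from one hub at distance at most $W+1$. As in Lemma \ref{lfast}, every graph of $Y$ is a tree and $Y\in\cG(W,16hW)$.

\begin{lemma}\label{lview}
Let $t$ be a round of phase $p\leq P$, and let $u\in R_{p+1}$. After round $t$, the hub of $u$ has the same view in $Y$ as in $X$, whatever messages $g$ sends.
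\end{lemma}
\begin{proof}
Use induction on $t$. Since the sets are nested, the hubs of $R_{p+1}$ have the same views in both networks before round $t$. By (ii), a station of $R_{p+1}$ has sent no extra courier in phases $1,\ldots,p$. So its hub has the same neighbors in round $t$, and sends the same messages. We check the messages that the hub of $u$ receives in round $t$.

\textbf{Case I: devices that have met only this hub.} These are the padding devices, the couriers that have not left, and the inlets and outgoing trains of later phases. They have had the same input in both networks, so they send the same messages.

\textbf{Case II: outgoing trains of phase $p$.} The messages of the near end do not depend on what is attached to the far end. So they too are the same.

\textbf{Case III: incoming trains.} Such a train has met only the hubs of $u$ and of its parent. Both stations lie in $R_{p+1}$, so the train has had the same input.

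\textbf{Case IV: an inlet $e$ of a phase $p'\leq p$.} As $u\in R_{p'+1}$, this inlet received $z_e$ in $Y$. By (i), its couriers come from stations in $R_{p'}$. Until they left they had met only their own hubs, which by induction behaved as in $X$ through phase $p'-1$. So they arrived with the views used to define $\cA(e,\tau_e)$. The hub of $u$ has so far sent $e$ its side of $\tau_e$. Since $z_e\in\cA(e,\tau_e)$, the message of $e$ in round $t$ agrees with $\tau_e$.
\end{proof}

The lemmas combine to show that a few devices can imitate the whole network.

\begin{theorem}\label{timitate}
Let $N\geq2^{200}$, $h,B\geq1$ and $L\geq W\geq1$ be integers, and let $n$ be as in (\ref{en}). There is a random fast network $X\in\cG(W,16hW)$ on $[N]$ with the following property. For every deterministic algorithm with $B$-bit messages, with probability at least $1-1/N$, there is a network $Y\in\cG(W,16hW)$ on at most $n$ devices in which the source has the same view after $L$ rounds.

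All graphs of $X$ and $Y$ are trees. If $n<N$, then $Y$ has a device $g\neq0$ whose messages have no effect on this view.
\end{theorem}
\begin{proof}
If $n\geq N$, let $X=Y$ be a static star. Otherwise Assumption \ref{amain} applies. The root lies in $R_{P+1}$ and $PW\geq L$, so the claim follows from Lemmas \ref{lfast}, \ref{ltypical} and \ref{lview} and from (\ref{esize}).
\end{proof}

The main result follows.

\begin{theorem}\label{tmain}
Let $N\geq2^{200}$, $h,B\geq1$, $L\geq W\geq1$ and $D\geq16hW$ be integers. Suppose an algorithm with $B$-bit messages, possibly randomized, is $\alpha$-safe on $\cG(W,D)$. Then there is a fast network in $\cG(W,D)$ with $N$ devices on which, with probability at least $1-1/N$,
\[
a(t)\leq\alpha\,N^{20/h}\bigl(LB\lceil\log_2N\rceil\bigr)^{5h}\quad\text{for all }t\leq L.
\]
\end{theorem}
\begin{proof}
Networks on subsets of $[N]$ have only finitely many possible first $L$ rounds. So with probability one, the sampled deterministic algorithm satisfies $a(t)\leq\alpha|V|$ for $t\leq L$ on all of $\cG(W,D)$ at once. Whenever the network $Y$ of Theorem \ref{timitate} exists, the first $L$ outputs on $X$ equal those on $Y$, and so are at most $\alpha n$. This has probability at least $1-1/N$ over $X$ and the coins together. Hence it has at least that probability over the coins for some fixed $X$.
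\end{proof}

Given $\varepsilon>0$, take $W=1$, $h=\lceil40/\varepsilon\rceil$, $D=16h$ and $\delta=\varepsilon/(30h)$. If $L,B\leq N^\delta$ and $N$ is large, then $\Lambda\leq N^{3\delta}$ and so $n\leq N^\varepsilon$. Thus an algorithm that overestimates by at most a factor $\alpha$ must underestimate by a factor of at least $N^{1-\varepsilon}/\alpha$ on a network with constant flooding time. The constant output $a(t)=\alpha$ already achieves the factor $N/\alpha$.

Theorem \ref{timitate} also applies beyond counting. Yu, Zhao and Jahja \cite{yzj} show that, for some problems, a good estimate of $N$ lets a bounded-error algorithm avoid the cost of an unknown flooding time. For consensus without error, even exact knowledge of $N$ does not suffice. Here each device has an input bit and may decide on a bit once. A consensus algorithm is \emph{error-free} if, with probability one, all decisions agree and equal some input.

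\begin{corollary}\label{cconsensus}
There are constants $D$ and $\delta>0$ such that the following holds for large $N$. Suppose a consensus algorithm with messages of at most $N^\delta$ bits is error-free on all always connected networks of exactly $N$ devices with identifiers in $[2N]$. Then for some inputs and some such network with flooding time at most $D$, with probability at least $1/3$ some device is undecided after $\lfloor N^\delta\rfloor$ rounds.
\end{corollary}
\begin{proof}
Take the constants above for $\varepsilon=1/2$, and suppose the claim fails. Apply Theorem \ref{timitate} to the devices $0,\ldots,N-1$ with all inputs $0$. Apply it also to $N,\ldots,2N-1$ with all inputs $1$ and with device $N$ as source. With probability at least $1/3-2/N>0$, both sources decide in time and both small networks exist. The sources then decide $0$ and $1$ respectively.

Join the devices $g$ of the two small networks by an edge, and attach unused devices to one of them until there are $N$ in all. The result is always connected. The views of the two sources are unchanged, so they disagree. Only finitely many networks and inputs arise in this way, so on one of them disagreement has positive probability.
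\end{proof}

\section{A Matching Algorithm}\label{supper}

The exponent in Theorem \ref{tmain} is attained, up to a constant factor, by counting one large ball during one phase. We locate the ball by standard randomized size estimation \cite{cohen}. The estimates only decide where to count, so their errors cannot cause an overestimate.

\begin{theorem}\label{tupper}
Let $D\geq W\geq1$. There is a randomized algorithm with $O(\log^2N)$-bit messages that is safe on all networks. On every fast network in $\cG(W,D)$, with probability at least $1-1/N$,
\[
a(t)\geq\tfrac18|V|^{W/(6D)}\quad\text{for all }t\geq2D.
\]
\end{theorem}
\begin{proof}
Let $\rho=\max\{1,\lfloor W/3\rfloor\}\geq W/5$, and let $b$ be the largest size of a ball of radius $\rho$ in $G(1)$. If $G(1)$ has diameter at most $D$, then $|V|\leq b^{\lceil D/\rho\rceil}$, so $b\geq|V|^{W/(6D)}$.

In the first phase each device computes a count that cannot exceed $|V|$, while the source outputs $1$. Afterwards all devices relay the largest count they have seen, and the source outputs it. As $W+D\leq2D$, it suffices that some count be at least $b/8$. If $W<3$, each device uses one plus its degree in $G(1)$. Otherwise there are three stages of $\rho$ rounds.

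In the first stage, for each $i\in\{0,\ldots,\lambda\}$ and each of $100\lambda$ independent trials, every device marks itself with probability $2^{-i}$. By relaying bitwise ORs, it learns which trials have a mark in its ball. Its \emph{score} $\sigma$ is the largest $i$ for which at least half of the trials do.

For a ball of size $\beta$, a trial has a mark with probability at least $1-1/\mathrm e$ if $2^i\leq\beta$, and at most $1/4$ if $2^i\geq4\beta$. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$ every device has $\beta/2<2^\sigma<4\beta$. The device $i^*$ with the largest pair (score, identifier) then has a ball of size at least $b/8$.

In the second stage, each device relays the largest pair it has seen. Unless that pair is its own, it points to a neighbor from which it first received it. The pointers in the ball of $i^*$ form a breadth-first tree rooted at $i^*$.

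In the third stage, each device starts with one token. In each round it hands all its tokens to the device it points to, if that device is a neighbor. Its count is the number of tokens it holds at the end. Then $i^*$ holds the tokens of its whole ball. Tokens are never copied, so on any network and for any coins no count exceeds $|V|$.
\end{proof}

Now fix the ratio $D/W\geq1$. Suppose $L\geq2D$, $B$ is large enough for Theorem \ref{tupper}, and $LB=N^{o(1)}$. Consider the best count that a safe algorithm can guarantee at round $L$, with probability $1-1/N$, on all fast $N$-device networks in $\cG(W,D)$. It lies between
\[
\tfrac18N^{W/(6D)}\quad\text{and}\quad N^{640W/D+o(1)}.
\]
The upper bound is Theorem \ref{tmain} with $h=\lfloor D/(16W)\rfloor$ when $D\geq16W$, and is trivial otherwise.

\section{Conclusion}\label{sconc}

One extra counter makes monotonic filtering safe under arbitrary changes of a connected topology. The underestimates that accompany safety, however, cannot be removed by any algorithm with short messages. In the worst case, for fixed $D/W$ and subpolynomial time and message size, the guaranteed count is $N^{\Theta(W/D)}$. To do substantially better, a collection block must use long messages, wait polynomially long, accept some probability of overestimating, or rely on further assumptions about how the network changes.

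Three questions remain open. First, our networks are adversarial and have large degrees, so we have not shown that the random planar motion simulated in \cite{zainab21} forces a similar loss. Second, the imitating network $Y$ has small diameter in every round but need not be fast. The lower bound therefore does not cover algorithms that are safe only under a promised bound on the flooding time. Third, we do not know whether the factor $(LB\log N)^{O(h)}$ can be replaced by a fixed polynomial in $LB\log N$.

\end{document}
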